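# ACCELERATION NEEDS WARM-UP: TIGHT RATES FOR PRECONDITIONED NESTEROV DESCENT WITH DECAYING MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The PA-SGD algorithm combines Nesterov's update with a decaying momentum and a diagonal preconditioner whose growth is limited by a stability parameter $s$. We ask whether such a method can be accelerated, and determine its optimal complexity on smooth convex functions, up to constants, for every $s$. At $s=1$, the value covered by its convergence theory, no preconditioner beats the rate $1/T$. For fixed $s<1$ and bounded steps, the optimal rate is $\ln T/T^2$, attained by constant momentum with a step size warm-up. If the momentum may increase $m-1$ times, the logarithm is iterated $m$ times. Thus $\ln^*T-O(1)$ increases are necessary and sufficient for Nesterov's rate. The lower bounds use explicit functions of dimension $O(\ln T)$ and hold even when every parameter is chosen with full knowledge of the function.

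## 1 INTRODUCTION

Momentum and per-feature step sizes are standard tools in large scale optimization, but their theories ask for opposite schedules. Nesterov (1983) obtains the rate $1/T^2$ with a momentum that increases at every iteration. The regret analyses of Kingma & Ba (2014) and Reddi et al. (2018) let both the momentum and the step sizes decay. The paper *A Preconditioned Accelerated Stochastic Gradient Descent Algorithm* applies the second kind of schedule to Nesterov's update. Its method, PA-SGD, allows each step size to grow by at most a factor $s^{-1/2}$ per iteration. That paper suggests that $s$ trades speed against stability, without quantifying the trade.

We ask how much acceleration the best preconditioner can deliver for a given $s$. With $\nu=\frac12\ln(1/s)$, non-increasing momentum and bounded steps, we show that the number of iterations needed for accuracy $\delta$ is

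$$\Theta\left(\frac{\ln(1+\nu/\delta)}{\nu}+\sqrt{\frac{\ln(1/\delta)}{\delta}}\right).$$

The first term is the cost of stability and equals $1/\delta$ at $s=1$. The second is the cost of never raising the momentum. Its logarithm disappears very quickly once increases are allowed: one increase improves the optimal rate from $\ln T/T^2$ to $\ln\ln T/T^2$, two give $\ln\ln\ln T/T^2$, and so on.

The closest lower bound is that of Arjevani & Shamir (2016), who prove complexity $\Omega(1/\delta)$ for methods with time-invariant coefficients that depend only on the smoothness constant. Vaswani et al. (2026) obtain $\Omega(1/T)$ on the logistic loss, which has no minimizer, for constant momentum and bounded, non-increasing, horizon-independent steps. Ma & Chen (2026) and Ma & Zhang (2026) rule out the rate $1/T^2$ for the last iterate of gradient descent and of the heavy-ball method under prescribed schedules. They allow arbitrarily long steps, but do not treat Nesterov's update. Our lower bounds allow per-feature steps that depend on both the horizon and the function, cover all averages of the iterates, and come with matching upper bounds. Liu et al. (2025) and Alimisis et al. (2025) explain warm-up by a curvature that falls during training. Here warm-up is necessary under ordinary smoothness.

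We borrow several tools. Smoothed maxima of affine functions are a standard source of hard instances (Guzmán & Nemirovski, 2015). Our upper bounds use the usual potential for accelerated methods (Tseng, 2008; Lan, 2012). Constant damping with an exponentially growing step appears in continuous time in Wibisono et al. (2016).

Section 2 defines the class of methods and our schedules. Section 3 proves the bounds, Section 4 applies them to PA-SGD, and Section 5 states their scope.

## 2 THE ALGORITHM CLASS

Let $\mathcal F$ be the set of convex functions $f:\mathbb R^d\to\mathbb R$, in any dimension, with a 1-Lipschitz gradient and a minimizer $\theta^*$ of Euclidean norm at most 1. Write $f^*=f(\theta^*)$. For smoothness $L$ and radius $R$, errors scale by $LR^2$ and steps by $1/L$.

Starting from $x_1=a_1=0$, the iteration is

$$\theta_t=x_t+\mu_ta_t,\qquad a_{t+1}=\mu_ta_t-D_tg_t,\qquad x_{t+1}=x_t+a_{t+1},\tag{1}$$

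where $D_t$ is diagonal and nonnegative. Unless noise is mentioned, $g_t=\nabla f(\theta_t)$. A run of length $T$ may output any point of $\mathcal C_T=\operatorname{conv}\{\theta_1,\dots,\theta_T\}$. This set contains $x_1,\dots,x_T$, since $x_t=(\theta_t+\mu_tx_{t-1})/(1+\mu_t)$.

### 2.1 ASSUMPTIONS

Given an integer $m\ge1$, a parameter $s\in[0,1]$ and a constant $B\ge1$, we consider

$$\mu_t\in[0,1],\ \text{ with }\mu_{t+1}>\mu_t\text{ for at most }m-1\text{ values of }t,\tag{H1}$$

$$\sqrt s\,D_{t+1}\preceq D_t,\tag{H2}$$

$$D_t\preceq BI.\tag{H3}$$

PA-SGD uses $\mu_t=\mu_0\lambda^t$ and $\alpha_t=\alpha_0t^{-c}$, with $0<\lambda<1$ and $c\ge0$. In terms of the bias-corrected second moment, its steps are

$$D_{t,ii}=\frac{\alpha_t}{\sqrt{\hat v_{t,i}}+\varepsilon},\qquad \hat v_{t,i}=\max\Big\{\beta_t\hat v_{t-1,i}+(1-\beta_t)g_{t,i}^2,\ s\frac{\alpha_t^2}{\alpha_{t-1}^2}\hat v_{t-1,i}\Big\},\tag{2}$$

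where $\beta_t=\beta(1-\beta^{t-1})/(1-\beta^t)\le\beta$. For $\mu_0\in[0,1]$ it satisfies (H1) with $m=1$. The second branch of the maximum gives (H2), and (H3) holds whenever $\alpha_0/\varepsilon\le B$.

We study the best error that any such method can guarantee,

$$E_m(T,s)=\sup_{f\in\mathcal F}\ \inf_{(\mu_t,D_t)}\ \min_{\theta\in\mathcal C_T}\big(f(\theta)-f^*\big),$$

where the infimum is over sequences satisfying (H1)–(H3). The sequences are chosen after $f$. Lower bounds on $E_m$ therefore apply to adaptive rules, line searches and tuning in hindsight.

Let $N(\delta,s)$ be the least $T$ with $E_1(T,s)\le\delta$. We also write

$$\nu=\tfrac12\ln(1/s),\qquad \Lambda_0=T,\qquad \Lambda_j=\max\{1,\ln\Lambda_{j-1}\},$$

and denote by $\ln^*T$ the least $j$ with $\Lambda_j=1$.

### 2.2 SCHEDULE DESIGN

Our upper bounds need only scalar schedules that do not depend on $f$. Given memory lengths $1\le w_1\le w_2\le\cdots$ and steps $0<\eta_t\le1$, set

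$$D_t=\eta_tI,\qquad \mu_{t+1}=\frac{w_t-1}{w_{t+1}},\qquad \mu_1=\mu_2.\tag{3}$$

An increase $\mu_{t+1}>\mu_t$ can then occur only when $w_t>w_{t-1}$. With $A_t=\eta_tw_t^2$, we impose the warm-up condition

$$A_1\le1,\qquad A_t\le(1+1/w_t)A_{t-1}.\tag{4}$$

## 3 CONVERGENCE PROPERTIES

Proof outline: under decaying momentum, an early step has at least as much influence on the current point as a later step of the same size. Our first hard function makes the initial gradient push one coordinate the wrong way. The second forces about $\ln T$ coordinates to move one after another. Each must then move quickly, and their combined overshoot cannot be undone in time. Nesting this construction gives the iterated logarithms. We then match both bounds with schedules of the form (3).

**Lemma 1.** *The iterates satisfy*

$$\theta_t=-\sum_{k<t}W_{k,t}D_kg_k,\qquad W_{k,t}=1+\mu_{k+1}+\mu_{k+1}\mu_{k+2}+\dots+\mu_{k+1}\cdots\mu_t,$$

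*with $1\le W_{k,t}\le2(t-k)$. If $\mu_{k_0+1}\ge\dots\ge\mu_t$, then $W_{k_0,t}\ge W_{k_0+1,t}\ge\dots\ge W_{t-1,t}$.*

*Proof.* The formula follows by unrolling (1). The sum has $t-k+1$ terms in $[0,1]$. For monotonicity, compare the products with the same number of factors in $W_{k,t}$ and $W_{k+1,t}$. ∎

**Lemma 2.** *Take finitely many affine functions $\ell$, called pieces, including the zero function. Suppose that they all vanish at a point $\theta^*$ with $\|\theta^*\|\le1$. Define*

$$f(\theta)=\min_{\theta'}\Big\{\max_\ell\ell(\theta')+\tfrac12\|\theta'-\theta\|^2\Big\}.$$

*Let $\theta'$ denote the minimizing point, and call a piece active at $\theta$ if it is maximal at $\theta'$. Then $f\in\mathcal F$, $f^*=0$, and $\nabla f(\theta)=\theta-\theta'$ is a convex combination of the gradients of active pieces. Moreover, $f\ge\ell-\frac12\|\nabla\ell\|^2$ for every piece $\ell$.*

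*Proof.* The function $f$ is a Moreau envelope, so it is convex with the 1-Lipschitz gradient $\theta-\theta'$ (Moreau, 1965). It is nonnegative and vanishes at $\theta^*$. The optimality condition for $\theta'$ gives the convex combination. Keeping only one piece in the maximum gives the last inequality. ∎

The first lower bound does not require bounded steps.

**Property 3.** *Let $s>0$ and $S=\sum_{k=0}^{T-1}e^{\nu k}$. There is an $f\in\mathcal F$ on $\mathbb R^2$ such that every run satisfying* (H1) *with $m=1$ and* (H2) *has*

$$f(\theta)-f^*\ge\frac1{300S}\qquad\text{for all }\theta\in\mathcal C_T.$$

*Proof.* Write $\theta=(u,y)$ and $b=1/(100S)$. Apply Lemma 2 to the zero piece and

$$\ell_1=\tfrac1{16}\big(\tfrac14-u+y\big),\qquad \ell_2=b\big(\tfrac12-y\big),$$

which vanish at $(\frac34,\frac12)$. At the point $-\nabla\ell_1$ we have $\ell_1=\frac1{128}>\frac9{16}b=\ell_2$. This point therefore satisfies the optimality condition for $\theta=0$, and $g_{1,y}=\frac1{16}$. Every later gradient has $g_{k,y}\ge-b$.

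Fix $2\le t\le T$ and put $V_k=W_{k,t}D_{k,yy}$. Lemma 1 and (H2) give $0\le V_k\le e^{\nu(k-1)}V_1$. Hence

$$y_t=-\sum_{k<t}V_kg_{k,y}\le V_1\big(-\tfrac1{16}+bS\big)\le0.$$

Thus $y\le0$ on $\mathcal C_T$, where Lemma 2 gives $f\ge b/2-b^2/2\ge b/3$. ∎

The second lower bound is assembled from blocks. A *block* of size $n\ge1$ and radius $r>0$ has its own coordinates $u_1,\dots,u_n,y$. Its linear forms and levels are

$$U_i=\frac{\sqrt n\,u_i}{r},\qquad Z=\frac1n\sum_{i=1}^nU_i-\frac yr,\qquad b=\frac{nr^2}{16BT^2},\qquad h=n4^nb.$$

Its pieces are $n$ *walls* and one *ramp*,

$$\ell_i=4^{1-i}h\,(1-U_i)\quad(1\le i\le n),\qquad \ell_0=b\,(1+Z).$$

They all vanish at $U_1=\dots=U_n=1$, $y=2r$, a point of squared norm $5r^2$. No other piece will depend on the block's coordinates.

We always arrange that $nh\le r^2/4$. We have $\|\nabla U_i\|^2=n/r^2$, $\|\nabla Z\|^2=2/r^2$ and $\langle\nabla U_i,\nabla Z\rangle=1/r^2$. Lemma 2 then gives, at every $\theta$,

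$$|U_i(\theta')-U_i(\theta)|\le\tfrac14,\qquad |Z(\theta')-Z(\theta)|\le\tfrac14.\tag{5}$$

**Property 4.** *Assume* (H3) *and let $k_0<t\le T$. If no piece of a block is active before iteration $k_0$, and $\mu_{k_0+1}\ge\dots\ge\mu_t$, then $Z(\theta_t)\ge0$.*

*Proof.* Let $\tau$ be the first iteration at which the ramp is active. For $k<\tau$, the step $-D_kg_k$ has zero $y$ component, and

$$I_{k,i}:=U_i(-D_kg_k)\ge0.$$

So $y=0$ and $U_i\ge0$ at all iterates up to and including $\theta_\tau$. This proves the claim unless $\tau<t$, which we now assume.

Put $J_i=\sum_{k<\tau}I_{k,i}$ and $J=\frac1n\sum_iJ_i$. We first show that

$$J\ge\frac n{8T}.\tag{6}$$

Suppose that $U_i(\theta_\tau)<\frac14$ for some $i$. Every wall has coefficient at least $4nb$, so (5) gives $\ell_i(\theta'_\tau)\ge2nb$. The ramp is maximal at $\theta'_\tau$, so $Z(\theta_\tau)\ge2n-\frac54\ge n/2$. Lemma 1 gives $Z(\theta_\tau)\le2TJ$, and (6) follows.

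Otherwise, let $t_i\le\tau$ be the first iteration at which $U_i\ge\frac14$, and put $t_0=1$. For $i\ge2$ and $k<t_{i-1}$, (5) gives $U_{i-1}(\theta'_k)\le\frac12$ and $U_i(\theta'_k)\ge-\frac14$. Therefore

$$\ell_{i-1}(\theta_k')\ge2\cdot4^{1-i}h>\tfrac54\cdot4^{1-i}h\ge\ell_i(\theta_k').$$

Wall $i$ is inactive at these iterations, so $I_{k,i}=0$. For every $i\ge1$ it follows that $t_i>t_{i-1}$ and, by Lemma 1,

$$\tfrac14\le U_i(\theta_{t_i})\le2(t_i-t_{i-1})J_i.$$

The differences $t_i-t_{i-1}$ sum to at most $T$. The Cauchy–Schwarz inequality gives $\sum_iJ_i\ge n^2/(8T)$, which is (6).

It remains to bound the steps from $\tau$ onward. Because $D_k$ is diagonal and nonnegative, the walls contribute nonnegatively to $Z(-D_kg_k)$. The ramp contributes at least $-Bb\|\nabla Z\|^2=-n/(8T^2)$. Steps before $k_0$ contribute nothing, and the weights $W_{k,t}$ are non-increasing from $k_0$ onward. Hence

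$$Z(\theta_t)=\sum_{k=k_0}^{t-1}W_{k,t}\,Z(-D_kg_k)\ge W_{\tau,t}\Big(J-T\cdot\frac n{8T^2}\Big)\ge0.\qquad∎$$

**Property 5.** *For all $T,m\ge1$ there is an $f\in\mathcal F$, of dimension $O(\Lambda_1)$, such that every run satisfying* (H1) *and* (H3) *has*

$$f(\theta)-f^*\ge\frac{\Lambda_m}{6400\,BT^2}\qquad\text{for all }\theta\in\mathcal C_T.$$

*Proof.* If $\Lambda_m<10$, use the pieces $0$ and $b(1-y)$ on $\mathbb R$, with $b=1/(2BT^2)$. Lemma 1 gives $y_t\le BbT^2=\frac12$. So $f\ge b/2-b^2/2\ge1/(8BT^2)$ on $\mathcal C_T$, which suffices.

Now let $\Lambda_m\ge10$. Apply Lemma 2 to the zero piece and $m$ blocks on disjoint coordinates, with

$$n_j=\lfloor\Lambda_j/10\rfloor,\qquad r_j^2=2^{j-m}/10,\qquad 1\le j\le m.$$

The common zero of the pieces has squared norm $5\sum_jr_j^2\le1$. Since $\Lambda_{j-1}=e^{\Lambda_j}\ge e^{10n_j}$, we have $T\ge64^{n_1}$ and $n_j\ge64^{n_{j+1}}$. The dimension is therefore $O(\Lambda_1)$, and

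$$\frac{n_jh_j}{r_j^2}=\frac{n_j^34^{n_j}}{16BT^2}\le\frac14,\qquad \frac{h_{j+1}}{b_j}=\frac{2n_{j+1}^24^{n_{j+1}}}{n_j}\le\frac12.$$

In particular, (5) holds for every block and the levels $h_j$ decrease.

Put $T_0=1$. Let $T_j$ be the first $t\le T$ with $Z_j(\theta_t)<0$, or $\infty$ if there is none. For $1\le j<m$, we claim that no piece of a later block is active at any iteration $k<T_j$ of the run. By induction on $k$, the coordinates of the later blocks vanish at $\theta_k$. By (5), their pieces are at most $\frac54h_{j+1}\le\frac58b_j$ at $\theta'_k$. The ramp of block $j$ is at least $\frac34b_j$ there, which proves the claim.

Consequently, for $0\le j<m$, if $T_{j+1}$ is finite then $T_j<T_{j+1}$. Property 4, applied to block $j+1$ with $k_0=T_j$, shows that the sequence $\mu_{T_j+1},\dots,\mu_{T_{j+1}}$ contains an increase. These ranges are disjoint, so a finite $T_m$ would require $m$ increases, contrary to (H1).

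Thus $Z_m\ge0$ at every iterate, and by linearity on all of $\mathcal C_T$. There Lemma 2 gives

$$f\ge b_m-\frac{b_m^2}{r_m^2}\ge\frac{b_m}2=\frac{n_m}{320BT^2}.$$

Finally, $n_m\ge\Lambda_m/20$. ∎

We turn to the upper bounds. Write $\Delta_t=f(x_t)-f^*$ and $\gamma_t=\eta_tw_t$.

**Property 6.** *Let $f\in\mathcal F$, and use a deterministic schedule satisfying* (3) *and* (4).

*(a) Suppose that, given the past, $g_t$ has mean $\nabla f(\theta_t)$ and $\mathbb E\|g_t-\nabla f(\theta_t)\|^2\le\sigma^2$. Then a weighted average $\bar x$ of $x_2,\dots,x_{K+1}$, with weights determined by the schedule, satisfies*

$$\mathbb Ef(\bar x)-f^*\le\frac{1+\sigma^2\sum_{t\le K}\gamma_t^2}{\sum_{t\le K}\gamma_t}.$$

*(b) Suppose that the gradients are exact, and that $w_t=w$ and $\eta_t=1$ for all $t\ge p$. Then $\Delta_{K+1}\le6/(w(K-p))$ for $K>p$.*

*Proof.* Put $z_t=x_t+w_t\mu_ta_t$. From (1) and (3),

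$$\theta_t=x_t+\frac{z_t-x_t}{w_t},\qquad z_{t+1}=x_t+w_ta_{t+1}=z_t-\gamma_tg_t.$$

Let $\mathbb E_t$ denote expectation given the past. Since $x_{t+1}=\theta_t-\eta_tg_t$ and $\eta_t\le1$, smoothness gives

$$\mathbb E_tf(x_{t+1})\le f(\theta_t)-\tfrac{\eta_t}2\mathbb E_t\|g_t\|^2+\eta_t\sigma^2.\tag{7}$$

Convexity gives

$$f(\theta_t)-f^*\le(1-1/w_t)\Delta_t+\langle\nabla f(\theta_t),z_t-\theta^*\rangle/w_t.$$

Combining the two and multiplying by $A_t$, we obtain

$$\mathbb E_t\Big[A_t\Delta_{t+1}+\tfrac12\|z_{t+1}-\theta^*\|^2\Big]\le(A_t-\gamma_t)\Delta_t+\tfrac12\|z_t-\theta^*\|^2+\sigma^2\gamma_t^2.$$

Set $\omega_t=A_{t-1}-A_t+\gamma_t$ for $2\le t\le K$, and $\omega_{K+1}=A_K$. These weights are nonnegative by (4). Their sum is $A_1+\sum_{t=2}^K\gamma_t\ge\sum_{t\le K}\gamma_t$. Summing over $t$ and using $\Delta_1\le\frac12$ yields

$$\sum_{t=2}^{K+1}\omega_t\,\mathbb E\Delta_t+\tfrac12\mathbb E\|z_{K+1}-\theta^*\|^2\le1+\sigma^2\sum_{t\le K}\gamma_t^2.\tag{8}$$

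Jensen's inequality proves (a).

For (b), inequality (8) holds with $\sigma=0$ at every horizon. Hence all $z_t$ lie within $\sqrt2$ of $\theta^*$, and so do their convex combinations $x_t$. This gives $\|a_{p+1}\|\le2\sqrt2/w$. At horizon $p$, (8) also gives $\Delta_{p+1}\le1/w^2$. The energy $H_t=\Delta_t+\frac12\|a_t\|^2$ thus satisfies $H_{p+1}\le5/w^2$.

For $t>p$ we have $\mu_t=1-1/w$. By (7) and convexity,

$$\Delta_{t+1}\le\Delta_t+\mu_t\langle g_t,a_t\rangle-\tfrac12\|g_t\|^2=\Delta_t+\tfrac12\mu_t^2\|a_t\|^2-\tfrac12\|a_{t+1}\|^2.$$

Therefore $H_{t+1}\le H_t-\|a_t\|^2/(2w)$, and $\sum_{t=p+1}^K\frac12\|a_t\|^2\le5/w$. Since $\omega_t=w$ in this range, (8) gives $\sum_{t=p+1}^K\Delta_t\le1/w$. The energy is non-increasing, so $(K-p)H_{K+1}\le6/w$. ∎

**Theorem 7.** *For all $0<\delta\le1/e$ and $s\in[0,1]$,*

$$N(\delta,s)=\Theta(N_1+N_2),\qquad N_1=\frac{\ln(1+\nu/\delta)}\nu,\qquad N_2=\sqrt{\frac{\ln(1/\delta)}\delta}.$$

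*Here $N_1=1/\delta$ at $s=1$ and $N_1=0$ at $s=0$. The constants depend only on $B$. The upper bound is attained by the last iterate of a scalar schedule with constant momentum that does not depend on $f$.*

*Proof.* Let $T=N(\delta,s)$. For $s>0$, Property 3 gives $S\ge1/(300\delta)$. At $s=1$ this reads $T\ge N_1/300$. For $0<s<1$, we use $S\le(e^{\nu T}-1)/\nu$ and concavity of the logarithm to get

$$T\ge\frac1\nu\ln\Big(1+\frac\nu{300\delta}\Big)\ge\frac{N_1}{300}.$$

Property 5 gives $T^2\ge\Lambda_1/(6400B\delta)$. In particular, $\ln(1/\delta)\le\ln(6400B)+2\ln T=O(\Lambda_1)$. Substituting back gives $T=\Omega(N_2)$.

For the upper bound, take

$$w_t=w=\min\Big\{1+\frac\nu\delta,\ \frac1{\delta N_2}\Big\},\qquad q=\min\Big\{e^\nu,\ 1+\frac1w\Big\},\qquad \eta_t=\min\Big\{1,\ \frac{q^{t-1}}{w^2}\Big\}.\tag{9}$$

Then $1\le w\le\delta^{-1/2}$, and the schedule satisfies (4) and (H1)–(H3) with $m=1$.

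Let $p$ be the first iteration with $\eta_p=1$. If $s=1$, then $w=p=1$. Otherwise, $\ln(1+1/w)\ge1/(2w)$ gives

$$p\le2+2(1/\nu+2w)\ln w\le2+2N_1+2N_2.$$

By Property 6(b), a further $\lceil6/(\delta w)\rceil+1$ iterations suffice. Since $\ln(1+x)\ge x/(1+x)$,

$$\frac1{\delta w}=\max\Big\{\frac1{\delta+\nu},\ N_2\Big\}\le N_1+N_2.\qquad∎$$

**Theorem 8.** *For each $s\in[0,1)$ and all sufficiently large $T$, simultaneously for all $m\ge1$,*

$$\frac{\Lambda_m}{6400\,BT^2}\le E_m(T,s)\le\frac{12000\,\Lambda_m}{T^2}.$$

*The upper bound is attained by the last iterate of a scalar schedule that does not depend on $f$.*

*Proof.* The lower bound is Property 5. For the upper bound, if $m$ exceeds the first index $j$ with $\Lambda_j<10$, replace it by that index. This multiplies $\Lambda_m$ by at most 10. We may thus assume $\Lambda_{m-1}\ge10$. Then $\Lambda_{j-1}=e^{\Lambda_j}\ge2\Lambda_j$ for $1\le j\le m$, so $m=O(\ln T)$ and $\sum_{1\le j<m}1/\Lambda_j\le\frac15$.

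We use $m$ stages, with memory lengths

$$w^{(j)}=\frac T{100\Lambda_j^2}\quad(1\le j<m),\qquad w^{(m)}=\frac T{100\Lambda_m},$$

and put $w^{(0)}=1$. For large $T$ these numbers increase with $j$, and $\sqrt s\,(1+1/w^{(1)})\le1$.

During stage $j$ let $w_t=w^{(j)}$. Define the steps through

$$A_1=1,\qquad A_t=\min\{w_t^2,\ (1+1/w_t)A_{t-1}\}.$$

Each stage $j<m$ ends at its first iteration with $\eta_t=1$. Stage $m$ continues to the end of the run. Conditions (4) and (H3) hold by construction, and $\eta_t\le(1+1/w_t)\eta_{t-1}$ gives (H2). The memory length changes $m-1$ times, which gives (H1).

In stage $j$, the quantity $A_t$ must grow from $(w^{(j-1)})^2$ to $(w^{(j)})^2$. Since $w^{(j)}/w^{(j-1)}\le\Lambda_{j-1}^2$, this takes at most

$$2+4w^{(j)}\ln\frac{w^{(j)}}{w^{(j-1)}}\le2+8w^{(j)}\Lambda_j$$

iterations. The last stage therefore reaches $\eta_p=1$ at an iteration

$$p\le2m+\frac{8T}{100}\Big(1+\frac15\Big)\le\frac T4.$$

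Property 6(b) with $K=T-1$ gives $\Delta_T\le12/(w^{(m)}T)=1200\Lambda_m/T^2$. ∎

**Corollary 1.** *Fix $B$ and $s<1$. Guaranteeing error $O(1/T^2)$ on $\mathcal F$ requires $\ln^*T-O(1)$ increases of the momentum, and that many suffice.*

*Proof.* We have $\Lambda_m=O(1)$ if and only if $m\ge\ln^*T-O(1)$. ∎

**Corollary 2.** *With gradient noise as in Property 6(a), a constant-momentum schedule satisfying* (H2) *and* (H3) *reaches expected error $\delta$ in $O(N_1+N_2+\sigma^2/\delta^2)$ iterations.*

*Proof.* Multiply the steps in (9) by $\bar\eta=\min\{1,\delta/(2\sigma^2w)\}$. Property 6(a) bounds the error by $1/((K-p)\bar\eta w)+\delta/2$. This is at most $\delta$ once $K-p\ge2/(\delta w)+4\sigma^2/\delta^2$. ∎

## 4 CONSEQUENCES FOR PA-SGD

### 4.1 THE STABILITY PARAMETER

Theorem 7 separates three regimes.

| Range of $\nu=\frac12\ln(1/s)$ | Order of $N(\delta,s)$ |
|---|---|
| $\nu\le\delta$ | $1/\delta$ |
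| $\delta\le\nu\le\sqrt{\delta\ln(1/\delta)}$ | $\ln(1+\nu/\delta)/\nu$ |
| $\nu\ge\sqrt{\delta\ln(1/\delta)}$ | $\sqrt{\ln(1/\delta)/\delta}$ |

The first two rows remain valid without (H3), because their lower bounds come from Property 3. The regret theorem for PA-SGD assumes $s=1$. Under its hypotheses, the method therefore cannot improve on the worst-case order of gradient descent. A value of $1-s$ of order $\sqrt{\delta\ln(1/\delta)}$ already gives the full gain available with bounded steps.

Rule (2) can itself attain Theorem 7 with constant $\alpha$ and $\mu$, if its accumulator starts at a large value. Take $w$ and $q$ from (9), and $\mu=1-1/w$. Use the stability parameter $q^{-2}\ge s$, any $\beta<q^{-2}$, $\varepsilon=\alpha$ and $\hat v_{1,i}=\alpha^2w^4$. Since $D_t\preceq I$, exact gradients are bounded uniformly over $\mathcal F$ on a finite horizon. For large $\alpha$, the second branch of (2) is therefore always selected, and

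$$D_t=(1+w^2q^{1-t})^{-1}I.$$

These steps satisfy (4) and are at least half of those in (9). Property 6(a) then gives the optimal order for the averaged output. In this configuration the stability branch acts purely as a warm-up schedule.

### 4.2 NOISE AND RELATED METHODS

Any method that sees $f$ only through gradients of variance $\sigma^2$ needs $\Omega(\sigma^2/\delta^2)$ of them in the worst case over $\mathcal F$, for small $\delta$ (Nemirovski & Yudin, 1983). Exact gradients are a special case of noisy ones. All three terms of Corollary 2 are therefore necessary for such methods under (H1)–(H3) with $m=1$. Increasing the mini-batch size reduces the iteration count proportionally up to a size of order $\sigma^2/\delta$ when $s=1$. For fixed $s<1$ it does so up to order $\sigma^2\delta^{-3/2}/\sqrt{\ln(1/\delta)}$.

Property 3 also applies when the preconditioner acts after a constant momentum $\mu$, as in AMSGrad. The weight of $g_{k,y}$ in $\theta_t$ is then $V_k=(1-\mu)\sum_{j=k}^{t-1}\mu^{j-k}D_{j,yy}$. Assumption (H2) gives $0\le V_{k+1}\le e^\nu V_k$, which is all that the proof uses.

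## 5 CONCLUSIONS

We determined how fast preconditioned Nesterov descent can be when its momentum decays. Without growth of the step sizes there is no acceleration. With a warm-up the optimal rate is $\ln T/T^2$, and no bounded diagonal preconditioner removes the logarithm. Each permitted increase of the momentum iterates that logarithm once more.

These are worst-case results, and the hard functions depend on the horizon. They concern iteration (1), with a scalar momentum and outputs in the convex hull of the iterates, so they do not cover weight decay or full-matrix preconditioners. The logarithmic lower bounds scale as $1/B$. We have not determined whether steps that grow without bound as $T$ increases can remove the logarithm.

## REFERENCES

*A Preconditioned Accelerated Stochastic Gradient Descent Algorithm.* Manuscript introducing PA-SGD.

F. Alimisis, R. Islamov and A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164, 2025.

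Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016. arXiv:1605.03529.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

Y. Liu, Y. Ge, R. Pan, K. An and T. Zhang. Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972, 2025.

J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 1965.

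A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

S. Vaswani, Y. Sun and R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.

A. Wibisono, A. Wilson and M. Jordan. A variational perspective on accelerated methods in optimization. *PNAS*, 2016.
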